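# On the Worst-Case Grouping Efficacy of Cell Formation and Bicluster Editing

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks how much grouping efficacy is guaranteed by solving the Manufacturing Cell Formation Problem (MCFP), and how much is guaranteed by solving the Bicluster Graph Editing Problem (BGEP) in its place. Let $h=pq/(p+q)$. We show that every nonzero binary $p\times q$ matrix has a cell formation of efficacy at least $(0.8786\ldots-o(1))\sqrt{\ln h/h}$, and that the constant is best possible. The bound is attained by a randomized polynomial-time algorithm. For optimal BGEP solutions, the sharp guarantee is only $(3.591\ldots+o(1))\ln h/h$. More generally, we determine the worst efficacy of an optimal BGEP solution over the instances whose optimal efficacy is at least $\tau$. It is $(c(\tau)+o(1))\ln h/h$ for $\tau<1/2$, with $c(\tau)$ explicit, it has order $h^{-1/2}$ for $\tau=1/2$, and it tends to $2-1/\tau$ for $\tau>1/2$. Consequently, the largest factor that can be lost by editing is $(0.0772\ldots+o(1))\,h/\ln h$.

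## 1. Introduction

An instance of the Manufacturing Cell Formation Problem (MCFP) is a binary product-machine matrix, or equivalently a bipartite graph $G=(U,V,E)$ with $m=|E|\ge1$ edges. A *solution* is a partition $P$ of $U\cup V$ into *cells*. Let $d$ be the number of edges between different cells, and let $a$ be the number of non-adjacent pairs of $U\times V$ inside cells. The MCFP maximizes the *grouping efficacy* [10]
$$\mu(P)=\frac{m-d}{m+a},$$
and we denote its optimum by $\mu^*(G)$. The Bicluster Graph Editing Problem (BGEP) minimizes $a+d$ over the same solutions. We call its optimal solutions *edit-optimal*. Except in Section 3.2, cells may have any size and may lie entirely on one side.

For example, a path on four vertices needs one editing operation. Deleting the middle edge gives efficacy $2/3$, whereas adding the missing edge gives $3/4$.

Amit [2] showed that the BGEP is NP-hard. Pinheiro et al. [12] observed that the two problems share their solutions, and built exact methods for the MCFP on this fact. They found that the optima are close on benchmark instances, and concluded that good BGEP solutions are also good for the MCFP. Their Lemma 3 gives $\mu^*(G)\le m/(m+a+d)$ for an edit-optimal solution. This bound is never below $1/2$, since $a+d\le m$. Batsyn et al. [3] later used the same correspondence to prove that the MCFP is NP-hard. Other exact methods appear in [5, 7].

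We ask what each of the two problems guarantees on *every* matrix of given dimensions. Throughout,
$$p=|U|\le q=|V|,\qquad n=p+q,\qquad h=\frac{pq}{p+q},$$
so $p/2\le h<p$. Unless stated otherwise, asymptotic notation refers to $p\to\infty$ and is uniform in $q\ge p$.

There is an elementary bound $\mu^*(G)\ge p^{-1/2}$. If $q'$ vertices of $V$ are not isolated, a partition into stars has efficacy $q'/m$, and a single cell on $U$ and these vertices has efficacy $m/(pq')$. The product of these values is $1/p$. We know of no stronger general bound in the literature, nor of a worst-case analysis of edit-optimal solutions when $\mu^*(G)\le1/2$.

The closest result in spirit is due to Agdur et al. [1], who bound the modularity of graphs from below, up to a constant factor, under conditions on the degrees. Lu et al. [11] give a sharp bound on the cluster editing cost in terms of induced paths. Sun and Nobel [13] study a single largest bicluster in a random matrix.

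Our proofs use three known ideas. The linear objective of Section 2.1 is Dinkelbach's parametrization [6], which was applied to the MCFP in [7] and is a form of parameterized correlation clustering [14]. Choosing one side at random and letting the other side respond is a classical method in discrepancy theory [4, 8]. The exponent $\theta$ below is the one used by Karlin and Altschul [9] for high-scoring segments of random sequences.

The paper is organized as follows. In Section 2, we find the worst-case value of the linear objective. The algorithm reserves a vanishing fraction of each side as seeds, so that almost all vertices of *both* sides can choose their cells. A count of spanning forests shows that it is asymptotically best possible. In Section 3, we deduce that the smallest value of $\mu^*(G)$ is $(\kappa+o(1))\sqrt{\ln h/h}$, where
$$\kappa=\Big(\min_{\theta>0}\frac{e^\theta-1}{2\theta^2}\Big)^{1/2}=0.8786\ldots$$
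In Section 4, we determine the worst efficacy of edit-optimal solutions for every prescribed lower bound on $\mu^*(G)$. Section 5 closes the paper.

## 2. A Seeding Approach for Both Problems

### 2.1. A Common Objective Function

For a solution $P$, let $k(P)=m-d$ be the number of edges inside cells. Let $A(P)=k(P)+a$ be the number of pairs of $U\times V$ inside cells. For $0<\lambda\le1/2$, define
$$F_\lambda(P)=k(P)-\lambda A(P),\qquad F_\lambda(G)=\max_P F_\lambda(P).$$
Clearing denominators gives
$$\mu(P)\ge\frac{\lambda}{1-\lambda}\iff F_\lambda(P)\ge\lambda m. \tag{1}$$
Also $a+d=m-2F_{1/2}(P)$, so the edit-optimal solutions are the maximizers of $F_{1/2}$. Since $k/(m+a)\ge(k-a)/m$, every edit-optimal $P$ satisfies
$$\mu(P)\ge 2F_{1/2}(G)/m. \tag{2}$$

For a given $\lambda$ and for $\theta>0$, put
$$r(\theta)=\frac{e^{\lambda\theta}-1}{e^\theta-1},\qquad \alpha(\theta)=r(\theta)e^{(1-\lambda)\theta}=\frac{1-e^{-\lambda\theta}}{1-e^{-\theta}},\qquad \psi(\lambda)=\max_{\theta>0}\theta\, r(\theta).$$

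**Lemma 1.** *Let $0<\lambda\le1/2$.*

*(a) The function $r$ decreases continuously from $\lambda$ to $0$, and $r(\theta)e^{\theta/4}$ is decreasing.*

*(b) $\alpha-\lambda\ge\alpha(1-e^{-\theta/2})/2$.*

*(c) In $s$ independent trials, let $Z$ be the number of successes minus $\lambda s$. Every event $\mathcal E$ determined by the trials satisfies $\mathbb E_r[e^{\theta Z}\mathbf 1_{\mathcal E}]=\mathbb P_\alpha(\mathcal E)$, where the subscript is the success probability.*

*(d) $\psi(\lambda)\ge\lambda/2$, and the maximum is attained at some $\theta\le14$. As $\lambda\to0$, we have $\psi(\lambda)/\lambda\to1/(2\kappa^2)$.*

**Proof.** For (a), write $r(\theta)=e^{-(1-\lambda)\theta/2}\sinh(\lambda\theta/2)/\sinh(\theta/2)$. The quotient of hyperbolic sines decreases because $x\coth x$ increases.

For (b), note that $\alpha/\lambda$ decreases in $\lambda$ and equals $2/(1+e^{-\theta/2})$ at $\lambda=1/2$.

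Item (c) follows from $\alpha=re^{(1-\lambda)\theta}$ and $1-\alpha=(1-r)e^{-\lambda\theta}$.

For (d), use
$$\frac{\theta^2}{e^\theta-1}\le\frac{\theta r(\theta)}{\lambda}\le\min\Big\{\frac{\theta^2e^{\lambda\theta}}{e^\theta-1},\ \theta e^{-\theta/4}\Big\}.$$
The left side exceeds $1/2$ at $\theta=1$, and the right side is below $1/2$ for $\theta\ge14$. On $(0,14]$, the middle term converges uniformly to the left side as $\lambda\to0$. ∎

For $0<\rho<\lambda$, let $\varphi_\lambda(\rho)=1/\theta$, where $r(\theta)=\rho$. Set $\varphi_\lambda(0)=0$, and $\varphi_\lambda(\rho)=\infty$ for $\rho\ge\lambda$. The definition of $\psi$ gives
$$\varphi_\lambda(\rho)\ge\rho/\psi(\lambda). \tag{3}$$

### 2.2. Seeding Algorithm

Consider disjoint subsets $S_1,S_2,\ldots$ of a set $X$, called *seeds*. The *score* of $S_j$ for a set $N\subseteq X$ is $|N\cap S_j|-\lambda|S_j|$. Let $g(N)$ be the maximum of $0$ and all these scores. The next lemma gives one list of seed sizes that serves sets $N$ of every density.

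**Lemma 2.** *For every $\varepsilon\in(0,1/2]$ there is $L_0$ with the following property. Let $0<\lambda\le1/2$ and $L=\ln(\lambda|X|)\ge L_0$. There is a list of sizes, with sum at most $|X|/L$, such that uniformly random disjoint seeds of these sizes satisfy*
$$\mathbb E\,g(N)\ge(1-\varepsilon)L\min\Big\{\varphi_\lambda(\rho),\frac{\rho}{\varepsilon\lambda}\Big\}$$
*for every $N\subseteq X$, where $\rho=|N|/|X|$.*

**Proof.** In this proof, asymptotic notation refers to $L\to\infty$ with $\varepsilon$ fixed, uniformly in the other parameters. Put
$$\delta=\varepsilon^2/16,\qquad T=\lceil4L/(\varepsilon\lambda)\rceil,\qquad K=\lceil e^{(1-\delta/2)L}\rceil.$$
For $1\le i\le\lceil9\ln L/\delta\rceil$, let
$$\theta_i=i\delta,\qquad \alpha_i=\alpha(\theta_i),\qquad s_i=\Big\lfloor\frac{(1-\delta)L}{\theta_i(\alpha_i-\lambda)}\Big\rfloor.$$
Take $T$ seeds of size $1$, one seed of size $T$, and $K$ seeds of size $s_i$ for each $i$.

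Lemma 1(b) gives $s_i\alpha_i=O(L)$ and hence $s_i=O(L/\lambda)$. Since $|X|=e^L/\lambda$, the total size is $O(L\ln L\,e^{-\delta L/2})|X|$, which is at most $|X|/L$ for large $L$. We distinguish three cases.

**Case 1: $\rho<\lambda/L^2$.** Here $\rho T\le1$. Some seed of size $1$ lies in $N$ with probability at least $1-(1-\rho)^T\ge\rho T/2$, and it then scores at least $1/2$. Thus $\mathbb E\,g(N)\ge\rho T/4\ge L\rho/(\varepsilon\lambda)$.

**Case 2: $\rho>2\lambda$.** The seed of size $T$ has expected score $(\rho-\lambda)T\ge\rho T/2$, which suffices.

**Case 3: $\lambda/L^2\le\rho\le2\lambda$.** Let $\theta^*=\max\{1/\varphi_\lambda(\rho),\varepsilon/2\}$. By Lemma 1(a), $\theta^*\le8\ln L$. Choose $i$ with $\theta^*+\delta\le\theta_i\le\theta^*+2\delta$, and drop the index $i$. Lemma 1(a) also gives $r=r(\theta)\le e^{-\delta/4}\rho$.

Suppose first that the elements of the $K$ seeds of size $s$ belong to $N$ independently with probability $r$. Let $Z$ be the score of one seed, let $M=s(\alpha-\lambda)$, and let $\mathcal E$ be the event $|Z-M|\le L^{2/3}$. Under success probability $\alpha$, the score has mean $M$ and variance $O(L)$. Hence $\mathbb P_\alpha(\mathcal E)\ge1/2$, and Lemma 1(c) yields
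$$\mathbb P_r(\mathcal E)\ge\tfrac12e^{-\theta(M+L^{2/3})}\ge e^{-(1-\delta)L-o(L)}.$$
Therefore $K\,\mathbb P_r(\mathcal E)\to\infty$. With probability $1-o(1)$, some seed scores at least $M-L^{2/3}\ge(1-2\delta)L/\theta$.

Now reveal the elements of the actual $K$ seeds one at a time, and put $\eta=1-e^{-\delta/4}$. While at most $\eta|N|$ elements of $N$ have appeared, the next element belongs to $N$ with conditional probability at least $(1-\eta)\rho\ge r$. We can thus couple the two processes so that every success of the independent one is a success of the actual one, unless more than $\eta|N|$ elements of $N$ appear. By Markov's inequality, this exception has probability at most $1/(\eta L)$.

Since $\theta\le(1+\varepsilon/4)\theta^*$, we obtain
$$\mathbb E\,g(N)\ge(1-o(1))(1-2\delta)L/\theta\ge(1-\varepsilon)L/\theta^*.$$
Finally, $1/\theta^*=\min\{\varphi_\lambda(\rho),2/\varepsilon\}$ and $2/\varepsilon\ge\rho/(\varepsilon\lambda)$. ∎

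**Algorithm 1** (Seeding algorithm, with input $G,\lambda,\varepsilon$).

1. Draw seeds in $U$ and, independently, in $V$, as in Lemma 2.
2. Open one cell for each seed.
3. For each vertex $v$ outside the seeds, find a seed on the opposite side with the highest score for the neighborhood $N(v)$.
4. If this score is positive, put $v$ in the cell of that seed. Otherwise, let $v$ form its own cell.

The vertices that join a seed all lie on the same side, so they create no pairs with one another. The output $P$ therefore satisfies
$$F_\lambda(P)=\sum_{v\text{ outside the seeds}}g(N(v)). \tag{4}$$
Moreover, $g(N(v))$ is independent of whether $v$ belongs to a seed.

### 2.3. Random Instances

A union bound over all partitions would give $\ln p$ where Lemma 2 gives $\ln(\lambda p)$. This difference affects the constant for the MCFP, so we count only partitions with connected cells.

**Lemma 3.** *For all $\theta>0$ and $0<\lambda\le1/2$, there is a $p\times q$ instance $G$ without isolated vertices such that*
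$$\frac{F_\lambda(G)}{m}\le\frac{\ln(1+\alpha(\theta)p)+1+\theta}{h\,\theta\, r(\theta)}.$$

**Proof.** Let $G_0$ contain each pair of $U\times V$ independently with probability $r=r(\theta)$. Splitting a cell into its connected components does not decrease $F_\lambda$. Hence
$$e^{\theta F_\lambda(G_0)}\le\sum_P e^{\theta F_\lambda(P)}\,\mathbf 1\{\text{all cells of }P\text{ are connected in }G_0\}.$$

By Lemma 1(c), the expectation of the term for $P$ is the probability that its cells are connected when edges have probability $\alpha$. This is at most $\sum_J\alpha^{|E(J)|}$, where $J$ ranges over the spanning forests of $K_{p,q}$ whose components are the cells of $P$.

After rooting its trees, a forest is determined by choosing, for each vertex, either no parent or one parent on the opposite side. Summing over $P$ gives
$$\mathbb E\,e^{\theta F_\lambda(G_0)}\le(1+\alpha q)^p(1+\alpha p)^q.$$
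We have $p\ln(1+\alpha q)\le p\ln(1+\alpha p)+p\ln(q/p)$ and $p\ln(q/p)\le q$. Jensen's inequality now yields
$$\theta\,\mathbb EF_\lambda(G_0)\le n\big(\ln(1+\alpha p)+1\big).$$

Obtain $G$ by adding an edge at each isolated vertex. This raises $F_\lambda$ by at most $n$, and $\mathbb E\,m\ge rpq=rhn$. Some outcome satisfies $F_\lambda(G)/m\le\mathbb EF_\lambda(G)/\mathbb E\,m$, which proves the lemma. ∎

**Theorem 4.** *Uniformly in $0<\lambda\le1/2$ and $q\ge p$, as $\lambda p\to\infty$,*
$$\min_G\frac{F_\lambda(G)}{m}=(1+o(1))\frac{\ln(\lambda p)}{h\,\psi(\lambda)},$$
*where $G$ ranges over the $p\times q$ instances. The same holds if isolated vertices are forbidden.*

**Proof.** For the upper bound, apply Lemma 3 with the maximizer in Lemma 1(d), for which $\alpha\le e^{14}\lambda$.

For the lower bound, let $\rho_v$ be the degree of $v$ divided by the size of the opposite side. Then $\sum_v\rho_v=m/p+m/q=m/h$. By (3) and Lemma 1(d), the minimum in Lemma 2 is at least $\rho/\psi(\lambda)$. Equation (4) shows that the output of Algorithm 1 satisfies
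$$\mathbb EF_\lambda(P)\ge(1-\varepsilon-o(1))\frac{m\ln(\lambda p)}{h\,\psi(\lambda)}. \tag{5}$$
Since $\varepsilon$ is arbitrary, the result follows. ∎

## 3. Application to the Grouping Efficacy

### 3.1. The Unrestricted MCFP

**Theorem 5.** *Over all $p\times q$ instances,*
$$\min_G\mu^*(G)=(\kappa+o(1))\sqrt{\frac{\ln h}{h}}.$$
*For fixed $0<\kappa'<\kappa$ and large $p$, a solution of efficacy at least $\kappa'\sqrt{\ln h/h}$ can be found in expected polynomial time.*

**Proof.** Fix $\kappa'>0$ and let $\lambda=\kappa'\sqrt{\ln h/h}$. Then $\ln(\lambda p)=(1/2+o(1))\ln h$. Theorem 4 and Lemma 1(d) give
$$\min_G\frac{F_\lambda(G)}{\lambda m}=(1+o(1))\frac{\kappa^2\ln h}{h\lambda^2}=\Big(\frac{\kappa}{\kappa'}\Big)^2+o(1).$$
If $\kappa'<\kappa$, then (1) shows that every instance has $\mu^*(G)\ge\lambda/(1-\lambda)$. If $\kappa'>\kappa$, some instance without isolated vertices has $\mu^*(G)<\lambda/(1-\lambda)$. This proves the formula.

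For $\kappa'<\kappa$ and small $\varepsilon$, inequality (5) gives $\mathbb EF_\lambda(P)\ge(1+\eta)\lambda m$ for a constant $\eta>0$. Since $F_\lambda(P)\le m$, one run of Algorithm 1 reaches $\lambda m$ with probability at least $\eta\lambda$. The expected number of runs needed is $O(\sqrt p)$. ∎

### 3.2. Cells of Size at Least 2 × 2

Pinheiro et al. [12] also consider the version in which every cell has at least two vertices on each side. Isolated vertices then force additions, so we exclude them.

**Theorem 6.** *Over all $p\times q$ instances without isolated vertices, the smallest optimal efficacy with cells of size at least $2\times2$ is also $(\kappa+o(1))\sqrt{\ln h/h}$.*

**Proof.** The upper bound follows from the proof of Theorem 5. For the lower bound, we repair an unrestricted solution $P$.

On each side, remove four vertices with the fewest neighbors in their own cells. This loses at most $8k(P)/p$ inside edges. Arrange the removed vertices in two $2\times2$ cells $R_1,R_2$. Treat the remaining cells as follows.

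- Merge the cells contained in $V$ into $R_1$, and those contained in $U$ into $R_2$.
- Among the others, merge in pairs those with exactly one vertex in $U$. A leftover cell joins $R_1$.
- Then merge in pairs those with exactly one vertex in $V$. A leftover cell joins $R_2$.

The result $P'$ is feasible. Each new cell has at most three vertices on one of its sides, so the new cells contain at most $3n$ pairs. Thus
$$\mu(P')\ge\frac{(1-8/p)\,k(P)}{m+a+3n}.$$
If $m\ge n\ln p$, this is $(1-o(1))\mu(P)$, and Theorem 5 applies. Otherwise, form $P$ by attaching each vertex of $V$ to one of its neighbors. Then $k(P)=q$ and $a=0$, so $\mu(P')=\Omega(1/\ln p)$, which is more than required. ∎

## 4. Efficacy of Optimal BGEP Solutions

Let $\beta(\tau)$ be the minimum of $\mu(P)$ over all $p\times q$ instances with $\mu^*(G)\ge\tau$ and all their edit-optimal solutions $P$. The value $\tau$ is fixed as $p$ grows.

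For $0<x<1/2$, define $f(x)=x\ln\frac{1-x}{x}$. We have
$$f'(x)=\ln\frac{1-x}{x}-\frac1{1-x},\qquad f''(x)=-\frac1{x(1-x)^2}.$$
Thus $f$ is concave, with its maximum at $x_0=0.2178\ldots$ For $0\le\tau<1/2$, put
$$c(\tau)=\frac1{f(\max\{\tau,x_0\})},\qquad c_0=\frac1{f(x_0)}=3.591\ldots$$

At $\lambda=1/2$ we have $r(\theta)=1/(e^{\theta/2}+1)$. Hence $\psi(1/2)=2/c_0$, and the function $\varphi=2\varphi_{1/2}$ equals $x/f(x)$ on $(0,1/2)$. In particular, $\varphi(x)\ge c_0x$ on $[0,1]$.

### 4.1. A Lower Bound for $\tau<1/2$

When $\tau>x_0$, Algorithm 1 can be improved by also drawing seeds inside the cells of an efficacy-optimal solution. The analysis needs two inequalities.

**Lemma 7.** *Let $x_0<\tau<1/2$, and set*
$$c=c(\tau),\qquad t=-\frac{\tau^2f'(\tau)}{f(\tau)}>0,\qquad \ell(x)=c\Big(x+t\,\frac{x-\tau}{\tau}\Big).$$
*Then $\ell\le\varphi$ on $[0,1]$, and $c(1-t)\le c_0$.*

**Proof.** The line $\ell$ is tangent to $\varphi$ at $\tau$. On $[x_0,1/2)$, the function $1/f$ is increasing and convex, so $\varphi=x/f$ is convex and $\ell\le\varphi$. In particular, $\ell(x_0)\le c_0x_0$. Since $\ell(0)<0$, it follows that $\ell(x)\le c_0x\le\varphi(x)$ on $[0,x_0]$. On $[1/2,1]$, we have $\varphi=\infty$.

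Now let $H=1/f+x^2f'/f^2$, so that $H(x_0)=c_0$ and $H(\tau)=c(1-t)$. Write $u=1-2x$. Using $\ln\frac{1-x}{x}\ge2u$, we get
$$f^2H'\le-uf'+x^2f''\le\frac{u}{1-x}-2u^2-\frac{x}{(1-x)^2}\le\frac{1/8-x}{(1-x)^2}.$$
This is negative for $x\ge x_0$, so $H(\tau)\le H(x_0)$. ∎

**Lemma 8.** *For $0\le\tau<1/2$, we have $\beta(\tau)\ge(c(\tau)-o(1))\ln h/h$.*

**Proof.** For $\tau\le x_0$, combine (2) with Theorem 4. Assume $\tau>x_0$, use the notation of Lemma 7, and let $P^*$ have efficacy at least $\tau$.

Define the nondecreasing function $\Gamma(x)=\min\{\varphi(x),4x/\varepsilon\}$. For all sufficiently small $\varepsilon$,
$$\max\{c_0x,\ell(x)\}\le\Gamma(x)\qquad(0\le x\le1). \tag{6}$$
Since $f(x)\to0$ as $x\to0$, there is $\delta>0$ such that $\Gamma(x)=4x/\varepsilon$ on $[0,\delta]$.

For a vertex $v$, let $\rho_v$ be as in the proof of Theorem 4. Let $y_v$ be the fraction of the opposite side that lies in its cell of $P^*$. Let $x_v$ be the fraction of those vertices adjacent to $v$, with $x_v=0$ if $y_v=0$. Then $x_vy_v\le\rho_v$, and
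$$\sum_v\rho_v=\frac mh,\qquad\sum_vx_vy_v=\frac{k(P^*)}h,\qquad\sum_vy_v=\frac{A(P^*)}h.$$
Assign to $v$ the weight
$$w_v=c(1-t)\rho_v+ct\,y_v\Big(x_v+\frac{x_v-\tau}{\tau}\Big).$$
The solution $P^*$ satisfies $k/\tau-a\ge m$, so
$$\sum_vw_v=\frac ch\Big((1-t)m+t\Big(\frac k\tau-a\Big)\Big)\ge\frac{cm}h. \tag{7}$$

Put $\Gamma_v=\Gamma(\max\{\rho_v,x_v\})$ if $y_v\ge\delta$, and $\Gamma_v=\Gamma(\rho_v)$ otherwise. We claim that $w_v\le(1+C\varepsilon)\Gamma_v$, where $C=ct(1+1/\tau)$. Each of the following cases uses (6).

**Case 1a: $y_v\ge\delta$ and $t\ge1$.** Replacing $\rho_v$ by $x_vy_v$ can only increase $w_v$. This gives $w_v\le y_v\ell(x_v)\le\Gamma_v$.

**Case 1b: $y_v\ge\delta$ and $t<1$.** Let $z=\max\{\rho_v,x_v\}$. By Lemma 7,
$$w_v\le c(1-t)z+ct\max\Big\{0,z+\frac{z-\tau}\tau\Big\}=\max\{c(1-t)z,\ell(z)\}\le\Gamma_v.$$

**Case 2: $y_v<\delta$.** Let $z=x_vy_v\le\min\{\rho_v,\delta\}$. Then $\Gamma_v\ge4z/\varepsilon$, and Lemma 7 gives $w_v\le c_0\rho_v+Cz\le(1+C\varepsilon)\Gamma_v$. The claim is proved.

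We now modify step 1 of Algorithm 1, with $\lambda=1/2$. On each side $X$, first draw the usual seeds. Then consider every intersection $Y$ of $X$ with a cell of $P^*$ such that $|Y|\ge\delta|X|$. From its unused vertices, draw uniformly random seeds with the sizes that Lemma 2 prescribes for $Y$.

There is enough room, because the first draw uses $o(|X|)$ vertices. By symmetry, the seeds drawn for $Y$ are uniformly distributed in $Y$, so Lemma 2 applies to them. Every value of $L$ involved is at least $\ln(\delta p/2)=(1-o(1))\ln h$, and each vertex lies in a seed with probability $o(1)$. Equation (4) and the independence of the two sides still hold. Therefore
$$2F_{1/2}(G)\ge(1-\varepsilon-o(1))\ln h\sum_v\Gamma_v\ge\frac{1-\varepsilon-o(1)}{1+C\varepsilon}\cdot\frac{cm\ln h}{h},$$
by the claim and (7). Apply (2) and let $\varepsilon\to0$. ∎

### 4.2. Extremal Instances for $\tau<1/2$

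Inequality (2) is tight for solutions without additions. We therefore plant bicliques that are just large enough to compete with all other solutions.

**Lemma 9.** *For $0\le\tau<1/2$, there are instances with $\mu^*(G)\ge\tau$ in which every edit-optimal solution has efficacy at most $(c(\tau)+o(1))\ln h/h$.*

**Proof.** Fix $\rho\in(\tau,1/2)$ and $\nu>\varphi(\rho)$. As $\lambda\uparrow1/2$, we have $\varphi_\lambda(\rho)\to\varphi(\rho)/2$. We may thus fix $\lambda\in(\rho,1/2)$ such that $\theta=1/\varphi_\lambda(\rho)$ satisfies
$$1/\theta\le(1-\lambda)\nu. \tag{8}$$

Let $L=\ln p$ and $b=\lfloor h/(\nu L)\rfloor$. Let $Q$ be a partition into $b$ *blocks* that divides each side as evenly as possible. Then $p/b=\Theta(L)$ and $A(Q)=(1+o(1))\nu nL$. Make every block a biclique, and include each other pair independently with probability $\rho$. With probability $1-o(1)$, we have $m=(\rho+o(1))pq$. A single cell then shows that $\mu^*(G)\ge\tau$.

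Consider a solution $P$. Merging all cells contained in $V$ changes neither $k$ nor $A$, so assume that $P$ has at most $p+1$ cells. A *piece* is a nonempty intersection of a cell with a block. Call it *large* if it meets $U$ and has at least $\sqrt L$ vertices. Let $B$ be the number of vertices in large pieces.

A piece with $i$ vertices in $U$ and $j$ in $V$ satisfies $ij\le(1+o(1))\nu L(i+j)$, since $ij/(i+j)$ is nondecreasing in both variables. If the piece is not large, then $ij\le\sqrt L(i+j)$. Hence the pairs inside pieces contribute at most $(1-\lambda)\nu LB+o(nL)$ to $F_\lambda(P)$.

Let $R(P)$ be the contribution of the other pairs. Lemma 1(c) gives $\mathbb E\,e^{\theta R(P)}=1$.

To specify $P$, first state for each vertex which large piece of its block contains it, if any. Then give a cell label to every large piece and every remaining vertex. For a given $B$, the number of solutions is thus at most
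$$(\lceil p/b\rceil+1)^n(p+1)^{n-B+n/\sqrt L}=e^{(n-B)L+o(nL)}.$$
By Markov's inequality and a union bound, with probability at least $1-(n+1)e^{-n}$, every $P$ satisfies $\theta R(P)\le(n-B)L+o(nL)$. Together with (8), this gives
$$F_\lambda(P)\le(1-\lambda)\nu nL+o(nL)=F_\lambda(Q)+o(nL)\quad\text{for all }P.$$

If $P$ is edit-optimal, then also $F_{1/2}(P)\ge F_{1/2}(Q)$. Since $F_\lambda-F_{1/2}=(1/2-\lambda)A$, subtraction yields $A(P)\le A(Q)+o(nL)$. Consequently,
$$\mu(P)\le\frac{A(P)}m\le\Big(\frac\nu\rho+o(1)\Big)\frac{\ln h}h.$$
The infimum of $\nu/\rho$ over the permitted choices is $\inf_{\tau<\rho<1/2}1/f(\rho)=c(\tau)$. ∎

### 4.3. The Range $\tau\ge1/2$

**Lemma 10.** *We have $\beta(1/2)\ge1/(4\sqrt{3p})$, and $\beta(\tau)\ge2-1/\tau$ for $\tau>1/2$.*

**Proof.** Let $P^*$ have efficacy at least $\tau\ge1/2$. Then $a\le k/\tau-m$ and $k\le m$, so
$$2F_{1/2}(P^*)=k-a\ge(2-1/\tau)m\ge0.$$
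The second claim follows from (2). It can also be deduced from [12, Lemma 3].

For the first claim we use the switching argument of [4]. In each cell of $P^*$, split the vertices of $U$ into two classes by independent fair coins. Each vertex of $V$ then joins the class of its cell in which its neighbors minus its non-neighbors is larger.

If that cell has $j$ vertices in $U$, the new contribution of the vertex to $k-a$ is half its old contribution plus $|S|/2$, where $S$ is a sum of $j$ independent signs. Since $\mathbb ES^2=j$ and $\mathbb ES^4\le3j^2$, Hölder's inequality gives $\mathbb E|S|\ge\sqrt{j/3}\ge j/\sqrt{3p}$. The old contributions have a nonnegative sum, and $A(P^*)\ge k(P^*)\ge m/2$. Thus $2F_{1/2}(G)\ge m/(4\sqrt{3p})$, and (2) applies. ∎

For the matching instances we use a standard fact [15, Theorem 4.4.5]. A $p\times q$ matrix with independent mean-zero entries in $[-1,1]$ has operator norm at most an absolute constant times $\sqrt p+\sqrt q$, with positive probability.

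**Lemma 11.** *There is an absolute constant $C_0\ge1$ with the following property. Let $Q$ have $b$ blocks of dimensions $p_i\times q_i$, where all $p_i,q_i$ are even. Put $p_0=\min_ip_i$ and $q_0=\min_iq_i$, and suppose that $p_0q_0>C_0^2q$. Then some instance with*
$$m=\frac{pq+A(Q)}2-\binom b2$$
*has $Q$ as its unique edit-optimal solution, and $\mu(Q)=A(Q)/m$.*

**Proof.** Pair up the vertices on each side of each block. Define a $p\times q$ matrix $W$ that is zero inside blocks. For a row pair and a column pair in different blocks, use the submatrix $\pm\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. By the quoted fact, applied to the matrix of signs, these can be chosen so that $\|W\|\le C_0\sqrt q$. Let $G_0$ contain the pairs inside blocks and the pairs where $W=1$.

Given a solution $P$, let $x_{ij}$ and $y_{ij}$ be the fractions of the rows and columns of block $i$ that lie in cell $j$. The number of pairs inside blocks that $P$ separates is
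$$D=\sum_ip_iq_i\Big(1-\sum_jx_{ij}y_{ij}\Big)\ge\frac12\sum_{i,j}p_iq_i\big(x_{ij}(1-x_{ij})+y_{ij}(1-y_{ij})\big).$$

Let $u_j,v_j$ be the indicator vectors of the two sides of cell $j$, with their averages on each block subtracted. Then
$$\|u_j\|^2=\sum_ip_ix_{ij}(1-x_{ij}),\qquad \|v_j\|^2=\sum_iq_iy_{ij}(1-y_{ij}).$$
It follows that
$$D\ge\frac12\sum_j\big(q_0\|u_j\|^2+p_0\|v_j\|^2\big)\ge\sqrt{p_0q_0}\sum_j\|u_j\|\|v_j\|.$$

Both $W$ and $W^{\mathsf T}$ annihilate vectors that are constant on blocks. Hence, in $G_0$,
$$2F_{1/2}(P)=A(Q)-D+\sum_ju_j^{\mathsf T}Wv_j\le A(Q)-\Big(1-\frac{\|W\|}{\sqrt{p_0q_0}}\Big)D.$$
The edit-optimal solutions of $G_0$ are therefore those with $D=0$, namely $Q$ and its coarsenings.

Delete one edge between each two blocks. This leaves $F_{1/2}(Q)$ unchanged, increases $F_{1/2}$ for no solution, and decreases it for every proper coarsening. The resulting instance has the stated properties. ∎

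### 4.4. The Three Regimes

**Theorem 12.** *For fixed $\tau\in[0,1]$,*
$$\beta(\tau)=\begin{cases}(c(\tau)+o(1))\,\dfrac{\ln h}{h},&\tau<1/2,\\[2mm]\Theta(h^{-1/2}),&\tau=1/2,\\[1mm]2-\dfrac1\tau+o(1),&\tau>1/2.\end{cases}$$
*The same holds if ties between edit-optimal solutions are broken in favor of the highest efficacy.*

**Proof.** The lower bounds are Lemmas 8 and 10. Lemma 9 gives the upper bound for $\tau<1/2$, and the case $\tau=1$ is immediate. In the remaining cases we may assume that $p,q$ are even, because adding isolated vertices changes neither $\mu^*$ nor the efficacies of edit-optimal solutions.

**Case 1: $\tau=1/2$.** Take $b=\lfloor\sqrt p/(3C_0)\rfloor$ blocks with even dimensions, as equal as possible. Then $p_0q_0\ge pq/(4b^2)>C_0^2q$, so Lemma 11 applies. Since $A(Q)=\Theta(q\sqrt p)$, we have $m\ge pq/2$ for large $p$. A single cell gives $\mu^*(G)\ge1/2$, while $\mu(Q)=O(p^{-1/2})$.

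**Case 2: $1/2<\tau<1$.** Fix $\sigma\in(2\tau-1,1)$. Choose finitely many positive numbers $z_i$ with $\sum z_i=1$ and $\sum z_i^2=\sigma$. Apply Lemma 11 with $p_i=z_ip+O(1)$ and $q_i=z_iq+O(1)$. Then $m/(pq)\to(1+\sigma)/2>\tau$ and $\mu(Q)\to2\sigma/(1+\sigma)$. Let $\sigma\downarrow2\tau-1$.

Each construction bounds the efficacy of all edit-optimal solutions, which proves the last assertion. ∎

**Theorem 13.** *The maximum of $\mu^*(G)/\mu(P)$ over all $p\times q$ instances $G$ and their edit-optimal solutions $P$ is*
$$(\gamma+o(1))\frac h{\ln h},\qquad\text{where}\quad\gamma=\max_{0<x<1/2}x^2\ln\frac{1-x}x=0.0772\ldots$$

**Proof.** The maximum of $xf(x)$ is attained at $\tau=0.323\ldots>x_0$. Theorem 12 for this $\tau$ gives the lower bound.

For the upper bound, fix $\eta>0$. If $\mu^*(G)<1/2$, let $\tau$ be the largest multiple of $\eta$ not exceeding $\mu^*(G)$. Only finitely many values of $\tau$ occur, so Theorem 12 bounds the ratio by
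$$(1+o(1))\frac{\tau+\eta}{c(\tau)}\cdot\frac h{\ln h}\le(\gamma+\eta+o(1))\frac h{\ln h}.$$
If $\mu^*(G)\ge1/2$, the ratio is $O(\sqrt h)$ by Lemma 10. Let $\eta\to0$. ∎

## 5. Conclusions

We have determined what cell formation and bicluster editing guarantee on an arbitrary matrix:

- The smallest optimal efficacy is $(\kappa+o(1))\sqrt{\ln h/h}$. Requiring cells of size at least $2\times2$ does not change this when the matrix has no zero rows or columns.
- The smallest efficacy of an edit-optimal solution is $(c_0+o(1))\ln h/h$, which is the square of the previous guarantee up to a constant factor.
- Editing guarantees a constant efficacy on all instances with $\mu^*(G)\ge\tau$ exactly when $\tau>1/2$.

All 27 instances solved without size restrictions in [12] have optimal efficacy above $1/2$. The agreement observed there thus lies in the range where a constant guarantee exists, and Theorem 12 shows that no such guarantee extends below it.

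Our sharp constants are asymptotic, and we make no claim about their accuracy at benchmark sizes. We have not determined the constant at $\tau=1/2$, nor the analogue of Theorem 12 with size restrictions.
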